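\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\C}{\mathcal{C}}

\title{A Short Proof of No-Regret Learning for Multi-Stage Systems\\
with End-to-End Bandit Feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper revisits $\epsilon$-EXP3, Hou's distributed policy for routing jobs
through a tree of learning agents that see only the final cost of a job. Hou
proved that, with $L$ stages and at most $D$ choices per agent, its regret over
$T$ rounds is at most $((2L-1)D+L\log D)T^{\frac{L}{L+1}}$.

We give a short, self-contained proof of this bound, for the same policy and
parameters and with the same constant. The proof sums a single one-round
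inequality along the path to the best leaf. It uses no full-information regret
theorem, no second moments, no auxiliary learner, and no induction over
subtrees. Its only analytic tools are Jensen's inequality and $e^{-u}\ge 1-u$.
\end{abstract}

\section{Introduction}\label{sec:intro}

A job in a networked system often passes through several agents before its
outcome is known. A mobile device picks an edge server, which picks a model to
run. A router picks a next hop, which picks another. When all of these agents
are learning, a downstream agent improves only if it is sent jobs.
Hou~\cite{hou} called the task of supplying those jobs \emph{education}, and
designed the $\epsilon$-EXP3 policy to balance it against exploration and
exploitation. The main theorem of that work \cite[Theorem~2]{hou} bounds the
regret of the policy by $((2L-1)D+L\log D)T^{\frac{L}{L+1}}$.

Hou's proof is a reduction to learning with full information. It imports a
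second-order regret bound for exponential weights, computes two moments of the
cost estimates, and couples each agent to a full-information learner. This gives
a regret bound for each agent against its best child. An induction over subtrees
then combines these bounds.

This paper gives a direct proof. We follow one quantity, the logarithm of the
probability that the agents' exponential weights assign to the best path. Two
observations control its drift. First, Jensen's inequality under the
\emph{updated} weights bounds the drift from below without a quadratic
remainder. Second, when an agent samples from its weights, the ensuing update
lowers no probability by more than the learning rate divided by the agent's
chance of receiving a job. The resulting bound is linear in the cost estimates,
so their means are all we need. The contributions of successive agents on the
path then telescope.

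Section~\ref{sec:related} discusses earlier work and the origin of our tools.
Section~\ref{sec:model} states the model, and Section~\ref{sec:policy} recalls
the policy. Section~\ref{sec:proof} contains the whole proof.
Section~\ref{sec:compare} compares it with the original, and
Section~\ref{sec:conclusion} concludes.

\section{Related Work}\label{sec:related}

\noindent\textbf{No-regret bandit learning.}
EXP3 and its importance-weighted estimates are due to Auer et al.~\cite{auer}.
The log-probability of a comparator is a classical potential for multiplicative
weights; see Freund and Schapire~\cite{fs}. Evaluating a cost under the next
round's distribution, and then paying for the change of distribution, is the
be-the-leader method of Kalai and Vempala~\cite{kv}. The closest antecedent of
our argument is Poland's analysis of Follow the Perturbed Leader for a single
bandit agent \cite[Section~4]{poland}. Our inequality~\eqref{eq:step} is his
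stability estimate, applied to exponential weights at an agent that does not
receive every job. Neu and Bart\'ok~\cite{nb} use a similar estimate for
semi-bandits. We claim none of these tools as new. Our contribution is the proof
of the multi-stage theorem that they make possible.

\smallskip
\noindent\textbf{Multi-stage systems.}
The model, the policy, the theorem, and the lower bound on the probability of
reaching a node all come from Hou~\cite{hou}. Agarwal et al.~\cite{corral}
studied the starvation of base learners by a master bandit algorithm, and noted
that adding uniform exploration to an EXP3 master leads to rates such as
$T^{2/3}$. Zhang et al.~\cite{hier} study a related feedback problem in
multi-layer inference. We know of no earlier proof of Hou's theorem other than
the original.

\smallskip
\noindent\textbf{Learning on game trees.}
Splitting regret on a tree into local terms underlies counterfactual regret
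minimization~\cite{cfr}, and our telescoping sum is the single-path case of that
idea. Farina and Sandholm~\cite{farina} run local learners on the feedback from
sampled trajectories. For a single learner that controls all of a player's
decision points, Zhang~\cite{zhang} obtains nearly minimax regret, of order
$\sqrt T$ up to logarithms. These results concern other algorithms.

\section{System Model}\label{sec:model}

We use the model of~\cite{hou}. The system is a tree with root $r$ and leaf set
$\mathcal L$. It has depth $L+1$, so every leaf is at most $L\ge1$ hops from
$r$. Leaves may lie at different depths. A non-leaf node $i$ has a set $\C_i$ of
at most $D$ children. Each leaf $j$ has an arbitrary sequence of costs
$c[j,t]\in[0,1]$, for $t=1,\dots,T$. Logarithms are natural.

In round $t$, each non-leaf node $i$ draws a child $f[i,t]$, choosing $k\in\C_i$
with a probability $x[k,t]$ that is determined by the past. (A node has only one
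parent, so we omit the parent from the notation.) Given the past, different
nodes draw independently. A job starts at $r$ and follows these choices to a
leaf. The cost of that leaf is reported to the nodes that handled the job, and
to no others.

Let $y[i,t]$ be the cost of the leaf reached by following the choices from $i$.
Write $\E_t$ for expectation given all draws before round $t$, and let
$w[i,t]=\E_t\big[y[i,t]\big]\in[0,1]$. Then
\[
 w[j,t]=c[j,t]\quad(j\in\mathcal L),\qquad
 w[i,t]=\sum_{k\in\C_i}x[k,t]\,w[k,t]\quad(i\notin\mathcal L).
\]
Let $v[i,t]$ be the probability, given the past, that the job reaches $i$. Thus
$v[r,t]=1$, and $v[k,t]=v[i,t]\,x[k,t]$ for $k\in\C_i$.

\begin{definition}
The \emph{regret} of a policy is
$\sum_{t=1}^T\E\big[y[r,t]\big]-\min_{j\in\mathcal L}\sum_{t=1}^Tc[j,t]$.
\end{definition}

\section{Preliminary: The $\epsilon$-EXP3 Policy}\label{sec:policy}

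We restate \cite[Algorithm~2]{hou}, with a common learning rate $\eta>0$ as in
Hou's theorem. Each non-leaf node $i$ has a parameter $\epsilon_i\in[0,1]$ and
keeps a score for each child $k$, starting from $\theta[k,1]=0$. In round $t$ it
acts as follows.

\begin{enumerate}
\item It computes
$p[k,t]=e^{\eta\theta[k,t]}\big/\sum_{l\in\C_i}e^{\eta\theta[l,t]}$ for each
$k\in\C_i$.

\item With probability $\epsilon_i$ it enters the \emph{uniform mode} and sets
$q[k,t]=1/|\C_i|$. Otherwise it enters the \emph{EXP3 mode} and sets
$q[k,t]=p[k,t]$. It draws $f[i,t]$ from $q[\cdot,t]$, so that
\[
 x[k,t]=\frac{\epsilon_i}{|\C_i|}+(1-\epsilon_i)\,p[k,t].
\]
If it receives the job, it passes the job and the number $v[f[i,t],t]$ to
$f[i,t]$.

\item It sets $\theta[k,t+1]=\theta[k,t]-z[k,t]$ for each $k\in\C_i$, where
\[
 z[k,t]=\frac{y[k,t]}{v[i,t]\,q[k,t]}\,
 \mathbf 1\{\text{the job reaches $k$ in round $t$}\}.
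\]
\end{enumerate}

The draws of a node that does not receive the job have no effect. All of the
denominators above are positive. There are finitely many sample paths, so every
expectation below is finite.

\section{Regret with End-to-End Bandit Feedback}\label{sec:proof}

We first consider one edge and one round. Up to two error terms, the amount by
which a node is costlier than its child is paid for by growth in the
log-probability of that child.

\begin{lemma}\label{lem:edge}
For every non-leaf node $i$, child $j\in\C_i$, and round $t$,
\[
 w[i,t]-w[j,t]\le
 \frac1\eta\,\E_t\!\left[\log\frac{p[j,t+1]}{p[j,t]}\right]
 +\epsilon_i+\frac{\eta D}{v[i,t]}.
\]
\end{lemma}

\begin{proof}
Write $p_k,q_k,z_k,w_k$ for the values in round $t$, and put $p'_k=p[k,t+1]$ and
$v=v[i,t]$. Sums run over $k\in\C_i$. Given the past and the mode of $i$, the
job reaches $k$ with probability $vq_k$. Its expected cost is then $w_k$, since
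the draws in the subtree of $k$ are independent of those above it. Hence
\begin{equation}\label{eq:mean}
 \E_t[z_k\mid\text{mode of }i]=w_k .
\end{equation}

The update reads $p'_k=p_ke^{-\eta z_k}/S$, where
$S=\sum_kp_ke^{-\eta z_k}\le1$. Since $\sum_kp'_ke^{\eta z_k}=1/S$, Jensen's
inequality gives
\begin{equation}\label{eq:jensen}
 \frac1\eta\log\frac{p'_j}{p_j}+z_j
 =\frac1\eta\log\sum_kp'_ke^{\eta z_k}\ge\sum_kp'_kz_k .
\end{equation}
In the uniform mode we use only that the right side is nonnegative. In the EXP3
mode we have $p_kz_k\le1/v$, so
\begin{equation}\label{eq:step}
 p'_k\ge p_ke^{-\eta z_k}\ge p_k-\eta p_kz_k\ge p_k-\frac\eta v .
\end{equation}
The last expression is determined by the past, and $z_k\ge0$. Taking
expectations in \eqref{eq:jensen} and using \eqref{eq:mean} therefore yields
\[
 \frac1\eta\,\E_t\!\left[\log\frac{p'_j}{p_j}\right]+w_j
 \ge(1-\epsilon_i)\sum_k\Big(p_k-\frac\eta v\Big)w_k
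 \ge w_i-\epsilon_i-\frac{\eta D}{v}.
\]
The final step uses $w_i\le\epsilon_i+(1-\epsilon_i)\sum_kp_kw_k$ and
$\sum_kw_k\le D$.
\end{proof}

We now sum the lemma along a path.

\begin{theorem}[Hou {\cite[Theorem~2]{hou}}]\label{thm:main}
Let $\eta=T^{-\frac{L}{L+1}}$. Let $\epsilon_i=0$ if all children of $i$ are
leaves, and $\epsilon_i=DT^{-\frac1{L+1}}$ otherwise. Then the regret of
$\epsilon$-EXP3 is at most
\[
 \big((2L-1)D+L\log D\big)\,T^{\frac{L}{L+1}} .
\]
\end{theorem}

\begin{proof}
Put $\delta=T^{-\frac1{L+1}}\le1$, so that $\eta=\delta^L$ and
$1/\eta=\delta T=T^{\frac L{L+1}}$. We may assume $D\delta\le1$, since otherwise
the bound exceeds $T$ and holds for every policy. Fix a leaf $j$, let
$r=i_0,i_1,\dots,i_n=j$ be the path to it, where $n\le L$, and define
\[
 \Phi_t=\sum_{h=1}^n\log p[i_h,t].
\]
Then $\Phi_1\ge-L\log D$ and $\Phi_{T+1}\le0$.

The parent of a non-leaf node has $\epsilon_i=D\delta$, and so chooses that node
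with probability at least $\delta$. Hence, for $0\le h<n$,
\begin{equation}\label{eq:reach}
 \frac{\eta}{v[i_h,t]}\le\delta^{L-h}\le\delta .
\end{equation}
Also $\sum_{h<n}\epsilon_{i_h}\le(L-1)D\delta$, because a node $L-1$ hops from
$r$ has only leaves as children. Summing Lemma~\ref{lem:edge} over the edges of
the path gives
\[
 w[r,t]-c[j,t]\le\frac1\eta\,\E_t[\Phi_{t+1}-\Phi_t]+(2L-1)D\delta .
\]
Taking expectations and summing over $t$, we obtain
\[
 \sum_{t=1}^T\E\big[y[r,t]-c[j,t]\big]
 \le\frac{L\log D}{\eta}+(2L-1)D\delta T
 =\big((2L-1)D+L\log D\big)T^{\frac L{L+1}} .
\]
This holds for every leaf $j$, and in particular for the best one.
\end{proof}

Two extensions can be read off from the proof.

\begin{remark}
Keeping $\delta^{L-h}$ in \eqref{eq:reach} improves the regret bound to
\[
 L(D+\log D)\,T^{\frac L{L+1}}+D\sum_{h=1}^{L-1}T^{\frac h{L+1}} .
\]
The coefficient of $D$ in the leading term thus falls from $2L-1$ to $L$.
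\end{remark}

\begin{remark}
The costs in round $t$ need only be determined by the draws before round $t$.
Both bounds therefore hold against an adaptive adversary, with regret measured
as $\max_{j\in\mathcal L}\sum_{t}\E\big[y[r,t]-c[j,t]\big]$.
\end{remark}

\section{Comparison with the Original Proof}\label{sec:compare}

The table lists the steps of Hou's proof and what takes the place of each.

\begin{center}
\begin{tabular}{@{}p{0.53\linewidth}p{0.41\linewidth}@{}}
\toprule
Step in \cite{hou} & In Section~\ref{sec:proof}\\
\midrule
Lemma~1: second-order regret bound, quoted from \cite[Theorem~2.22]{ss}
 & Jensen's inequality~\eqref{eq:jensen}\\ \addlinespace
Lemma~2: mean of the estimates
 & Retained, as~\eqref{eq:mean}\\ \addlinespace
Lemma~2: second moment, over both modes
 & Inequality~\eqref{eq:step}, in one mode\\ \addlinespace
Lemma~3: coupling to a full-information learner
 & Not needed\\ \addlinespace
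Lemma~4: regret of a node, conditional on the cost sequences of its children
 & One expectation, given the past\\ \addlinespace
Theorem~2: induction over subtrees and their optimal stationary policies
 & A telescoping sum along one path\\
\bottomrule
\end{tabular}
\end{center}

Working one round at a time also avoids a delicate point. The later costs of a
non-leaf child depend on which jobs its parent sent to it earlier. Conditioning
on those costs can therefore change the distribution of the parent's earlier
estimates. Our proof conditions only on the past and on a node's own mode, so
this dependence never has to be handled.

\section{Conclusion}\label{sec:conclusion}

We have derived Hou's regret bound for $\epsilon$-EXP3, with its original
constant, from one inequality about one edge in one round. For $L=1$ the theorem
is the bound $(D+\log D)\sqrt T$ for EXP3, so any proof of it must include an
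analysis of that algorithm. The argument above shows that multiple stages need
little more. Education keeps each effective learning rate $\eta/v[i,t]$ at most
$T^{-\frac1{L+1}}$, and the expected costs of the intermediate nodes cancel
along the best path.

\end{document}
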